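# Loss and recovery of quadratic convergence in the parallel block Jacobi method with dynamic ordering

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the asymptotic convergence of the block Jacobi method with dynamic ordering on $p$ processors. First, we show that annihilating $p$ blocks per step can be far slower than annihilating only the largest one. For every $p\ge 9$ and every block size, there is an orthogonal projector on which the sequential method converges quadratically, while the parallel method gains at most one bit in every $\lfloor (p+3)/6\rfloor$ steps. Next, for $p\ge2$, we prove a quadratic bound over $4p-5$ steps when the spectra of the diagonal blocks stay separated, and show that this number is optimal for $p\ge3$. Finally, we modify the method so that it converges quadratically over $4p-5$ steps for every symmetric matrix.

**Keywords** symmetric eigenvalue problem, Jacobi method, dynamic ordering, quadratic convergence, multiple eigenvalues

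## 1. Introduction

Consider diagonalizing a real symmetric matrix $A$ by the block Jacobi method. The sequential *classical ordering* annihilates the largest off-diagonal block at each step. The *parallel dynamic ordering* of Bečka et al. [1] annihilates this block together with $p-1$ others, chosen by a greedy matching algorithm. Kudo, Yasuda and Yamamoto [2] proved that the additional annihilations raise the guaranteed relative decrease of the squared off-diagonal norm from order $1/p^2$ to $1/(4p-3)$ per step. We ask whether they always help. Can the parallel method need substantially more steps than the sequential one?

The benchmark is *quadratic convergence*, which means that some fixed number $W$ of steps reduces a small off-diagonal norm $\epsilon$ to $O(\epsilon^2)$. The classical point Jacobi method has this property for every symmetric matrix, including those with multiple eigenvalues [3]. For the parallel dynamic ordering, it was proved in [4] for simple eigenvalues. To our knowledge, the best estimate is that of Okša, Yamamoto and Vajteršic [5], in which $W=O(p\log p)$ and the constant grows like $\sqrt p$. These analyses rely on different diagonal blocks approaching different eigenvalues. Otherwise a tiny block can cause a large rotation, a difficulty familiar from the theory of cyclic orderings [6]. We know of no earlier example in which it defeats an ordering that always annihilates the largest block.

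This paper has three aims. First, we answer the question affirmatively. For $p\ge9$, we construct a fixed matrix on which the sequential method converges quadratically, while every parallel step removes only a fraction $O(1/p)$ of the off-diagonal norm. The matrix can be an orthogonal projector, or can have no eigenvalue of multiplicity greater than two. Second, when the spectra of the diagonal blocks stay separated, we improve the known estimate to $W=4p-5$ with a constant independent of $p$. This value is optimal for $p\ge3$. Third, we show that a different treatment of close eigenvalues gives quadratic convergence with $W=4p-5$ without any assumption on the spectrum. Throughout, $p\ge2$ and arithmetic is exact.

Section 2 fixes the method and the notation. Sections 3, 4 and 5 contain the three results, and Section 6 concludes the paper.

## 2. The parallel block Jacobi method using dynamic ordering

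Let $q=2p$ and $n=qb$, and divide the $n\times n$ matrix $A^{(0)}=A$ into blocks $A_{I,J}$ of order $b$. We write $\mathrm{off}(A)$ for the Frobenius norm of all off-diagonal blocks, and $\mathrm{Off}(A)$ for that of all off-diagonal elements.

At step $k$, the edge $e=IJ$ of the complete graph on $\{1,\dots,q\}$ has weight $x_e=\|A^{(k)}_{I,J}\|_F$. A perfect matching $M_k$ is built by repeatedly taking a heaviest edge disjoint from those already taken, with ties broken arbitrarily. Its edges are called *pivots*. For each pivot $IJ$, the *pivot submatrix* formed by block rows and columns $I,J$ is diagonalized by an orthogonal eigenvector matrix. Applying these $p$ similarity transformations to $A^{(k)}$ gives $A^{(k+1)}$. The eigenvalues are put in ascending order, as is done by the routine DSYEVD used in [2]. The sequential method uses only the first pivot.

**Theorem 1** ([2, Theorem 3]) *For all $k\ge0$,*
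$$\mathrm{off}(A^{(k+1)})^2\le\Big(1-\frac1{4p-3}\Big)\mathrm{off}(A^{(k)})^2. \tag{1}$$

The left-hand side of (1) equals the sum of squares of the elements of $A^{(k)}$ outside the pivot submatrices. Also, $\mathrm{off}(A^{(k)})=\mathrm{Off}(A^{(k)})$ for $k\ge1$.

The next lemma is stated so that it also covers the modified method of Section 5. See [7] for convergence of the iterates of the sequential method.

**Lemma 2** *Suppose that $\epsilon_k=\mathrm{Off}(A^{(k)})\to0$, and that step $k$ brings each pivot submatrix within $O(\epsilon_k)$ of the diagonal matrix of its ascending eigenvalues. Then $A^{(k)}=\Lambda+O(\epsilon_k)$ for a fixed diagonal matrix $\Lambda$. For large $k$, the diagonal of $\Lambda$ is ascending on the index set of each pivot submatrix.*

**Proof** By Weyl's inequality, $A^{(k)}=\Lambda^{(k)}+O(\epsilon_k)$, where the diagonal matrix $\Lambda^{(k)}$ lists the eigenvalues of $A$ in some order. For large $k$, the errors are small compared with the gaps between distinct eigenvalues. Hence $\Lambda^{(k+1)}$ arises from $\Lambda^{(k)}$ by sorting on each pivot index set. Any actual change increases $\sum_i i\Lambda^{(k)}_{ii}$, so there are only finitely many changes. (QED)

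## 3. Loss of quadratic convergence

A perfect matching employs every processor, so the last indices are paired even when the elements between them are tiny. If two such indices belong to the same eigenvalue, their rotation can be large and can refill elements annihilated earlier. We construct a matrix on which the greedy algorithm does this at every step. We first describe the leading terms and then correct them to an exact trajectory. For the moment, let $b=1$ and $p=6L-3$ with $L\ge2$.

**The leading terms** Let $\alpha\in(1.67,1.68)$ be the real root of $2\alpha^3=3\alpha^2+1$, and put
$$\beta=\sqrt{\alpha^2-\alpha},\qquad \xi=\alpha\beta(2\alpha+1),\qquad w=-(\alpha+\mathrm i\beta).$$
Then $1.05<\beta<1.07$, $\xi>7.6$ and $3.9<|w|^2<4$. Direct multiplication gives $w^2=\alpha+2\mathrm i\alpha\beta$ and $w^3=1-\mathrm i\xi$, so that
$$\sum_{j=0}^2\mathrm{Re}\,w^j\,\mathrm{Im}\,w^j=\xi,\qquad \sum_{j=1}^3\mathrm{Re}\,w^j\,\mathrm{Im}\,w^j=0. \tag{2}$$
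We set $N=3L$, $\omega=w/|w|$ and $\gamma=|w|^{-1/L}$. Note that $2^{-1/L}<\gamma<1$.

Arrange $N$ *sites* $s\in\mathbb Z_N$ on a circle. The sites $0,L,2L$ are *free*. The others are *occupied*, and form three arcs of $L-1$ sites. Each occupied site $s$ carries two indices $s^+,s^-$, and these indices form a set $\mathcal R$. There are also $N$ *pairs* $c\in\mathbb Z_N$, each with two indices $c',c''$, and these form a set $\mathcal C$. Thus $|\mathcal R|+|\mathcal C|=2p$.

At step $k$, pair $c$ stands at site $c+k$. We define a perfect matching $M_k^*$ as follows. A pair at an occupied site $s$ contributes the edges $s^+c''$ and $s^-c'$. A pair at a free site contributes the edge $c'c''$.

Next we define a real $\mathcal R\times\mathcal C$ matrix $E_k$. We identify the two elements of a row in columns $c',c''$ with the real and imaginary parts of a complex number. For an occupied site $s$ and a pair $c$, let

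- $\sigma\in\{1,\dots,L-1\}$ be the residue of $s$ modulo $L$,
- $d\in\{1,\dots,N\}$ be congruent to $c+k-s$ modulo $N$,
- $j$ be the number of multiples of $L$ strictly between $\sigma$ and $\sigma+d$.

On pair $c$, rows $s^+$ and $s^-$ of $E_k$ are, respectively,
$$z=\gamma^{L-\sigma-d}\omega^j\qquad\text{and}\qquad \mathrm iz/10. \tag{3}$$
Both $M_k^*$ and $E_k$ have period $N$, and $\|E_k\|_F$ is independent of $k$.

**Lemma 3** *The following hold for every $k$.*

*(a) Each row of $E_k$ has a unique element of largest modulus, namely the one selected by $M_k^*$.*

*(b) Among the six columns at free sites, the three inner products within pairs exceed all other inner products of distinct columns in modulus.*

*(c) Multiplying a pair at a free site by $\omega$ makes its two columns orthogonal.*

*(d) Setting the elements in (a) to zero and performing the three rotations in (c) turns $E_k$ into $\gamma E_{k+1}$.*

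**Proof** It suffices to prove (a) and (d) for the rows $s^+$.

(a) Put $m_j=\max(|\mathrm{Re}\,\omega^j|,|\mathrm{Im}\,\omega^j|)$. After division of row $s^+$ by $\gamma^{L-\sigma-N}$, its largest modulus on pair $c$ is $\gamma^{N-d}m_j$. The pair at site $s$ has $d=N$ and $j=3$, and $m_3=\xi/\sqrt{1+\xi^2}>0.99$ is attained only by the imaginary part. Any other pair with $j=3$ gives a smaller value. Moreover, $m_1=\alpha/|w|$ and $m_2=2\alpha\beta/|w|^2$ are less than $0.93$. If $j=0$, then $d<L$ and $\gamma^{N-d}<|w|^{-2}<0.26$.

(b) For a pair at a free site, $\sigma+d=(j+1)L$, and hence $z=w^j$. Each of the values $j=0,1,2$ occurs on exactly one arc. By (2), the inner product within the pair is
$$0.99(L-1)\xi>7.5(L-1).$$
The moduli of the real and imaginary parts of $(1,w,w^2)$ are $(1,\alpha,\alpha)$ and $(0,\beta,2\alpha\beta)$. For pairs at different free sites, the assignments of $j$ to the arcs differ by a nontrivial cyclic shift. The rows $s^+$ therefore contribute to an inner product between such pairs at most $L-1$ times one of
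$$\alpha^2+2\alpha,\qquad 2\alpha\beta^2,\qquad 3\alpha\beta,\qquad \beta(1+2\alpha^2).$$
All four numbers are less than $7.2$. Including the rows $s^-$ gives the bound $1.01\cdot7.2(L-1)<7.3(L-1)$.

(c) The rotation replaces $w^j$ by $w^{j+1}/|w|$, so the claim follows from the second identity in (2).

(d) If $d<N$, passing to $k+1$ increases $d$ by one, and increases $j$ by one exactly when the pair stands at a free site at step $k$. This agrees with (3). If $d=N$, then $z=\gamma^{L-\sigma}(1-\mathrm i\xi)$ is replaced by $\gamma^{L-\sigma}$. This is $\gamma$ times the value (3) for $d=1$, $j=0$. (QED)

**The exact step** Let $\Lambda=\Lambda_{\mathcal R}\oplus\Lambda_{\mathcal C}$ be a diagonal matrix close to $I\oplus0$ whose elements satisfy $\lambda_{c'}=\lambda_{c''}$ for every pair. Put $g_{ru}=\lambda_r-\lambda_u$ for $r\in\mathcal R$, $u\in\mathcal C$. For $y=(E,Y,Z)$ with $Y,Z$ symmetric, define
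$$A(y,t)=\begin{pmatrix}\Lambda_{\mathcal R}+t^2Y& tE\\ tE^\top&\Lambda_{\mathcal C}+t^2Z\end{pmatrix}. \tag{4}$$
We examine the two kinds of pivot in $M_k^*$.

For a pivot $ru$, take the small rotation angle $\phi$, given by
$$\tan2\phi=\frac{2tE_{ru}}{g_{ru}+t^2(Y_{rr}-Z_{uu})}.$$
This angle is analytic and odd in $t$, and $\phi=tE_{ru}/g_{ru}+O(t^3)$. Hence the transformed matrix is $A(y',t)$, with $y'$ analytic in $(y,t)$ near $t=0$. At $t=0$, the matrix $E'$ is $E$ with its $(r,u)$ element set to zero, and
$$Y'=Y-\frac{E'E'^\top-EE^\top}{g_{ru}},\qquad Z'=Z+\frac{E'^\top E'-E^\top E}{g_{ru}}. \tag{5}$$
For example, the new $(u,v)$ element for $v\in\mathcal C\setminus\{u\}$ is $t^2Z_{uv}\cos\phi-tE_{rv}\sin\phi$.

For a pivot $c'c''$, the rotation $Q$ commutes with $\Lambda_{\mathcal C}$ and diagonalizes the $2\times2$ diagonal block $Z_{cc}$. It maps $y$ to $(EQ,Y,Q^\top ZQ)$. Any choice of $Q$ extends analytically to nearby $Z$, provided that $Z_{c'c''}\ne0$.

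We now construct a periodic trajectory at $t=0$. After each step we replace $t$ by $\gamma t$, and accordingly divide $E$ by $\gamma$ and $Y,Z$ by $\gamma^2$. Temporarily fix the rotations at the free sites to be multiplication by $\omega$. Since $g_{rc'}=g_{rc''}$, Lemma 3(d) shows that
$$(\tilde E_k)_{ru}=\sqrt{g_{ru}}\,(E_k)_{ru}$$
solves the recursion for $E$. Given $\tilde E_k$, the recursion for $(Y,Z)$ is affine, and its linear part is $\gamma^{-2}$ times an isometry. It therefore has a unique $N$-periodic solution $(\tilde Y_k,\tilde Z_k)$, which depends continuously on $\Lambda$.

For $\Lambda=I\oplus0$, (5) shows that $\tilde Z_k=E_k^\top E_k$. For general $\Lambda$, each block $Z_{cc}$ obeys a recursion of its own, from which $g_{ru}$ cancels. By uniqueness, $(\tilde Z_k)_{cc}=(E_k^\top E_k)_{cc}$ for every $\Lambda$. Lemma 3(b) and (c) now show that the fixed rotations do diagonalize the required blocks, and that they extend analytically.

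Write $\tilde y_k=(\tilde E_k,\tilde Y_k,\tilde Z_k)$. We have obtained maps $\Phi_k$, analytic near $(\tilde y_k,0)$ and $N$-periodic in $k$, such that the Jacobi step with pivots $M_k^*$ is
$$A(y,t)\longmapsto A(\Phi_k(y,t),\gamma t),\qquad \Phi_k(\tilde y_k,0)=\tilde y_{k+1}. \tag{6}$$
We take $\Lambda$ so close to $I\oplus0$ that Lemma 3(a) holds for $\tilde E_k$, the inequalities of Lemma 3(b) hold with $\tilde Z_k$ in place of $E_k^\top E_k$, and
$$\gamma\|\tilde E_{k+1}\|_F>2^{-1/L}\|\tilde E_k\|_F. \tag{7}$$
This is possible because only finitely many strict inequalities are involved.

**The exact trajectory** To pass to $t>0$, we use the standard Lyapunov–Perron argument for stable manifolds. It requires no stability of the periodic trajectory.

**Lemma 4** *Let $\Phi(y,t)$ be analytic near $(\tilde y,0)$ with $\Phi(\tilde y,0)=\tilde y$, and let $0<\kappa<1$. For every small $t>0$, there is a sequence with $y_{m+1}=\Phi(y_m,\kappa^mt)$ for all $m\ge0$ and $\sup_m|y_m-\tilde y|=O(t)$.*

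**Proof** We may assume $\tilde y=0$. Let $D=\partial_y\Phi(0,0)$, and choose $\nu\in(\kappa,1)$ different from the moduli of its eigenvalues. Let $\Pi_-$ and $\Pi_+$ be the spectral projectors for moduli below and above $\nu$. On sequences with norm $\sup_m\nu^{-m}|y_m|$, the operator
$$(Tf)_m=\sum_{i<m}D^{m-1-i}\Pi_-f_i-\sum_{i\ge m}D^{m-1-i}\Pi_+f_i$$
is bounded, where negative powers are taken on the range of $\Pi_+$. It satisfies $(Tf)_{m+1}=D(Tf)_m+f_m$.

Put $f(y)_m=\Phi(y_m,\kappa^mt)-Dy_m$. Then $f(0)$ has norm $O(t)$, and $f$ has Lipschitz constant $O(\rho+t)$ on the ball of radius $\rho$. Thus $T\circ f$ is a contraction of a ball of radius $O(t)$. Its fixed point is the required sequence. (QED)

**Theorem 5** *Let $p\ge9$, $b\ge1$ and $L=\lfloor(p+3)/6\rfloor$. There is an orthogonal projector $A$ of order $2pb$ for which the parallel method satisfies*
$$\mathrm{off}(A^{(k+1)})>2^{-1/L}\,\mathrm{off}(A^{(k)})>0\qquad\text{for all }k\ge0, \tag{8}$$
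*while the sequential method converges quadratically. There is also a symmetric matrix with these two properties whose eigenvalues have multiplicity at most two.*

**Proof** First let $b=1$ and $p=6L-3$. Apply Lemma 4 to the composition of $N$ steps (6), with $\kappa=\gamma^N$. We obtain a Jacobi trajectory $A(y_k,t_k)$ with pivots $M_k^*$, where $t_k=\gamma^kt$ and $y_k=\tilde y_k+O(t)$ uniformly in $k$.

For small $t$, the greedy algorithm selects exactly these pivots. Indeed, the prescribed elements of $t_kE$ have exact order $t_k$, whereas the off-diagonal elements outside $t_kE$ and its transpose are $O(t_k^2)$. Suppose that only prescribed edges have been taken and that some index of $\mathcal R$ is unmatched. The heaviest available edge then lies in an unmatched row of $E$. The prescribed edge of that row is still available, and by (a) it is the one taken. Once $\mathcal R$ is exhausted, six indices remain, and by (b) they are matched within their pairs.

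Since $\mathrm{off}(A(y_k,t_k))=\sqrt2\,t_k(\|\tilde E_k\|_F+O(t))$, inequality (7) gives (8). The trajectory converges to $\Lambda$, so $A=A(y_0,t)$ has the same eigenvalues as $\Lambda$. The choice $\Lambda=I\oplus0$ gives a projector. Choosing the elements of $\Lambda$ distinct, except within pairs, gives multiplicities at most two.

Every pivot element is nonzero, so each eigenvector matrix is unique up to the order and signs of its columns. Using ascending order instead of our rotations therefore changes the iterates only by signed permutations, and (8) is unaffected.

For general $p$, take the direct sum with a diagonal matrix of order $2p-(12L-6)$. Its diagonal is zero in the projector case, and consists of new distinct numbers in the other case. Edges at the added indices have weight zero, so these indices are matched among themselves at the end of each step. For both matrices, the sequential method converges quadratically by [3].

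Finally, let $b>1$. In the projector case, use $A\otimes I_b$. For either method, induction shows that the iterates are the point iterates tensored with $I_b$, up to block diagonal orthogonal similarity.

In the other case, number the indices so that the $\lambda_i$ ascend. Enlarge each index to a block by adding $b-1$ uncoupled diagonal elements. Choose these distinct and slightly below $\lambda_i$, except at the second index of a pair, where they are slightly above $\lambda_i$. Then choose $t$ small. As in the proof of Lemma 2, the original diagonal elements stay within $O(t)$ of the $\lambda_i$. Sorting never moves an added element to another block, and both methods reproduce their point versions. (QED)

On these matrices, reducing the off-diagonal norm by a factor $\varepsilon$ takes at least $L\log_2(1/\varepsilon)$ parallel steps, but only $O(\log\log(1/\varepsilon))$ sequential steps as $\varepsilon\to0$. Moreover, the relative decrease $1/(4p-3)$ in (1) is sharp up to an absolute constant at every step of a single infinite run.

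Note that an exact maximum weight matching for the squared weights does not help. By (a), a matching that omits a prescribed element of $E$ loses an amount of order $t_k^2$ and gains only $O(t_k^4)$. By (b), the remaining three nonzero pivots are then forced as well.

## 4. Optimal quadratic convergence theorem

We now determine how many steps are needed when large rotations between blocks are excluded. Fix $k\ge1$ and $W=4p-5$, and call the steps $k,\dots,k+W-1$ the *window*. As in the classical argument [8], an element that has been annihilated once will remain of second order. The task is to control the blocks that are never chosen.

A pivot in the window is *repeated* if the same edge was a pivot at an earlier step, counting from step $k-1$. Let $S$ be the sum of the squared weights of all repeated pivots, each measured when it is chosen. Let $U$ be the set of edges that are pivots at none of the steps $k-1,\dots,k+W-1$. For $e\in U$, let $\mu_e$ be its smallest weight at the start of a step in the window. The following lemma uses only the greedy rule.

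**Lemma 6** $\displaystyle\sum_{e\in U}\mu_e^2\le2S$.

**Proof** Fix $\tau>0$ and put $U_\tau=\{e\in U:\mu_e\ge\tau\}$. Let $d_I$ be the degree of vertex $I$ in $U_\tau$, and $r_I$ the number of repeated pivots at $I$ with weight at least $\tau$. Of the $q-1$ edges at $I$, one belongs to $M_{k-1}$ and at least $d_I$ others are never chosen. So the window contains at most $q-2-d_I$ unrepeated pivots at $I$.

Let $IJ\in U_\tau$. At every step in the window, this edge meets a pivot of weight at least $\tau$. Hence
$$2q-5\le(q-2-d_I+r_I)+(q-2-d_J+r_J).$$
Thus $(d_I-r_I)+(d_J-r_J)\le1$, and at least one endpoint satisfies $d\le r$. Counting edges at such endpoints gives $|U_\tau|\le\sum_I r_I$. The right-hand side is twice the number of repeated pivots of weight at least $\tau$. Multiplying by $2\tau$ and integrating over $\tau>0$ proves the lemma. (QED)

We make the following separation assumption.

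**(S)** There are sets $\Omega_1,\dots,\Omega_q\subset\mathbb R$, at mutual distance at least $\delta>0$, such that the spectrum of $A^{(j)}_{I,I}$ lies in $\Omega_I$ for all $I$ and $k\le j\le k+W$.

By Lemma 2, (S) holds with a fixed $\delta$ for all large $k$ if no eigenvalue occurs in two diagonal blocks of the limit $\Lambda$. In particular, it does so if the eigenvalues of $A$ are simple.

Execute the $p$ transformations of each step one after another, which does not change the result. For a pivot $IK$ with eigenvector matrix $P$, we have
$$A_{K,K}P_{K,I}-P_{K,I}A'_{I,I}=-A_{K,I}P_{I,I},$$
where a prime denotes the updated value. Diagonalizing $A_{K,K}$ and using (S) gives the usual $\sin\Theta$ bound $\|P_{K,I}\|_F\le x_{IK}/\delta$. For $J\ne I,K$, we have $A'_{I,J}=P_{I,I}^\top A_{I,J}+P_{K,I}^\top A_{K,J}$, and so
$$x'_{IJ}\le x_{IJ}+x_{IK}x_{KJ}/\delta. \tag{9}$$
The same holds with $I$ and $K$ interchanged.

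Let $F_{IJ}=F_{JI}$ be the sum of the last terms of (9) incurred by the edge $IJ$ since the start of the window, and let $F_{II}=0$. Then $F_e$ bounds the sum of all increases of $x_e$.

**Lemma 7** *If (S) holds and $\epsilon=\mathrm{off}(A^{(k)})\le\delta/8$, then $\|F\|_F\le2\epsilon^2/\delta$ throughout the window.*

**Proof** Fix a moment in the window. Let $X_{IJ}$ be the weight of $IJ$ in $A^{(k)}$ plus the value of $F_{IJ}$ at that moment, and let $X_{II}=0$. At any time up to that moment, let $u_e$ be $X_e$ minus the sum of the weights annihilated at $e$ so far in the window. Then $u_e$ is nonincreasing and $u_e\ge x_e\ge0$.

For distinct $I,K,J$, a transformation with pivot $IK$ or $KJ$ decreases $u_{IK}u_{KJ}$ by at least $x_{IK}x_{KJ}$. Its contribution to $F_{IJ}$ is $x_{IK}x_{KJ}/\delta$. Summing over time and over $K$ gives $F_{IJ}\le\sum_KX_{IK}X_{KJ}/\delta$. Therefore
$$\|F\|_F\le\|X\|_F^2/\delta\le(\epsilon+\|F\|_F)^2/\delta. \tag{10}$$

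Initially $F=0$. Suppose that $\|F\|_F\le2\epsilon^2/\delta$ before a transformation with pivot $IK$. Since the off-diagonal norm never increases, this transformation adds to $F$ a matrix of norm at most $x_{IK}\epsilon/\delta\le\epsilon^2/\delta$. Afterwards, $\|F\|_F\le3\epsilon^2/\delta\le3\epsilon/8$. Now (10) gives $\|F\|_F\le(11/8)^2\epsilon^2/\delta\le2\epsilon^2/\delta$, which completes the induction. (QED)

**Theorem 8** *Let $p\ge2$ and $k\ge1$. If (S) holds and $\mathrm{off}(A^{(k)})\le\delta/8$, then*
$$\mathrm{off}(A^{(k+4p-5)})\le\frac{2\sqrt3}{\delta}\,\mathrm{off}(A^{(k)})^2. \tag{11}$$
*For every $p\ge3$ and $b\ge1$, the number $4p-5$ cannot be reduced, even if the eigenvalues are simple and $2\sqrt3$ is replaced by a constant depending on $p$ and $b$.*

**Proof** Evaluate $x_e$ and $F_e$ at the end of the window. An edge $e\notin U$ has weight zero after its first annihilation. Its final weight and the weights of its repeated pivots therefore add up to at most $F_e$. Hence
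$$S+\sum_{e\notin U}x_e^2\le\sum_{e\notin U}F_e^2.$$
For $e\in U$, we have $x_e^2\le(\mu_e+F_e)^2\le\frac32\mu_e^2+3F_e^2$. By Lemma 6,
$$\sum_ex_e^2\le\sum_{e\notin U}x_e^2+3S+3\sum_{e\in U}F_e^2\le3\sum_eF_e^2.$$
Lemma 7 now gives (11).

For optimality, we use a theorem of DeVilbiss, Johnson and Matzke [9]. For $p\ge3$, the complete graph on $2p$ vertices minus a perfect matching has edge Grundy number $4p-5$. In particular, it has a proper edge coloring $\chi$ using all of $1,\dots,4p-5$ in which each edge meets an edge of every smaller color. Give the removed matching color $0$. Put $H_{IJ}=2^{-\chi(IJ)}$ and $H_{II}=0$, and let
$$A=\mathrm{diag}(1,2,\dots,n)+tH\otimes I_b.$$

For small $t>0$, (S) holds with $\delta=1/2$. The eigenvector matrices are $I+O(t)$ up to signs, so a step changes the weight of a nonpivot by $O(t^2)$. Suppose that before step $m$, the edges of color less than $m$ have weight $O(t^2)$ and the others have weight $2^{-\chi}\sqrt b\,t+O(t^2)$. The greedy algorithm first takes all edges of color $m$, and these exclude all edges of larger color. The same description therefore holds before step $m+1$, and by induction for all $m\le4p-5$.

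Consequently, $\mathrm{off}(A^{(1)})$ and $\mathrm{off}(A^{(1+(4p-6))})$ both have exact order $t$. This rules out a quadratic bound over $4p-6$ steps. (QED)

## 5. Recovery of quadratic convergence

The large rotations in Section 3 separate two eigenvalues of a pivot submatrix whose distance is much smaller than the off-diagonal norm. We now leave such eigenvalues unseparated. This is a block version of the old idea of skipping rotations by a threshold.

Fix $0<\vartheta<1$ and put
$$\tau_k=\frac{\vartheta\,\mathrm{Off}(A^{(k)})}{2b\sqrt{n(4p-3)}}.$$
The *modified method* chooses its pivots as before, and treats each pivot submatrix $B$ as follows.

1. Compute $B=P\Theta P^\top$, with $P$ orthogonal and $\Theta$ diagonal and ascending.
2. Split $\{1,\dots,2b\}$ into consecutive groups by cutting at every eigenvalue gap larger than $\tau_k$.
3. For each group $G$, compute a polar decomposition $P_{G,G}=H_GQ_G$, with $H_G$ positive semidefinite and $Q_G$ orthogonal. Replace the columns $P_{*,G}$ by $P_{*,G}Q_G^\top$.

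The resulting $P$ is used in the similarity transformation. For $b=1$, this just skips a rotation whose two eigenvalues differ by at most $\tau_k$.

**Theorem 9** *Let $p\ge2$. For every symmetric matrix $A$ and all $k\ge0$, the modified method satisfies*
$$\mathrm{Off}(A^{(k+1)})^2\le\Big(1-\frac{1-\vartheta^2}{4p-3}\Big)\mathrm{Off}(A^{(k)})^2. \tag{12}$$
*Moreover, there is a constant $C$, depending on $A$, such that $\mathrm{Off}(A^{(k+4p-5)})\le C\,\mathrm{Off}(A^{(k)})^2$ for all large $k$.*

**Proof** Put $\epsilon_k=\mathrm{Off}(A^{(k)})$. A transformed pivot submatrix is the direct sum of the matrices $Q_G\Theta_{G,G}Q_G^\top$. Each is within $2b\tau_k$ of a scalar matrix in spectral norm. The off-diagonal elements left in all pivot submatrices thus have sum of squares at most
$$n(2b\tau_k)^2=\frac{\vartheta^2\epsilon_k^2}{4p-3}.$$
The sum of squares outside these submatrices is unchanged by the step, and is bounded by the right-hand side of (1). This proves (12).

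We may now assume that all $\epsilon_k$ are positive. Lemma 2 applies and gives a limit $\Lambda$. Let $\lambda$ be an eigenvalue and $T=\{i:\Lambda_{ii}=\lambda\}$. We use an observation of Wilkinson [10]. The matrix $A^{(k)}-\lambda I$ has rank $n-|T|$, and for large $k$ its principal submatrix complementary to $T$ has a bounded inverse. The Schur complement therefore vanishes, which gives
$$A^{(k)}_{T,T}=\lambda I+O(\epsilon_k^2). \tag{13}$$

Consider a pivot submatrix $B$ for large $k$, and let $G$ be the set of its positions belonging to $T$. By Lemma 2, $G$ is consecutive and $\Theta_{G,G}=\lambda I+O(\epsilon_k)$. For the eigenvector matrix before correction, the rows of $BP=P\Theta$ outside $G$ give $P_{G^c,G}=O(\epsilon_k)$. The singular values of $P_{G,G}$ are therefore $1+O(\epsilon_k^2)$. The rows in $G$, together with (13), give
$$P_{G,G}(\Theta_{G,G}-\lambda I)=(B_{G,G}-\lambda I)P_{G,G}+B_{G,G^c}P_{G^c,G}=O(\epsilon_k^2).$$
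Thus $\Theta_{G,G}=\lambda I+O(\epsilon_k^2)$. Since $\tau_k$ is a fixed multiple of $\epsilon_k$, the groups formed by the method are exactly the nonempty sets $G$ for large $k$. The corrected matrix then satisfies $P=I+O(\epsilon_k)$.

This has two consequences. First, step $k$ changes the weight of a nonpivot by $O(\epsilon_k^2)$. Second, every off-diagonal element left in a pivot submatrix links two indices of the same set $T$, and so is $O(\epsilon_{k+1}^2)$ by (13).

Now consider the window starting at a large $k$. An edge outside $U$ has weight $O(\epsilon_k^2)$ at all times after it is first a pivot, even if this happens at step $k-1$. Hence $S=O(\epsilon_k^4)$. By Lemma 6, the edges in $U$ also end with weight $O(\epsilon_k^2)$. The off-diagonal elements of the diagonal blocks are $O(\epsilon_k^2)$ by the second consequence. (QED)

## 6. Conclusion

For $p\ge9$, the additional annihilations of the parallel dynamic ordering can turn quadratic convergence into linear convergence, and double eigenvalues are enough to cause this. When the spectra of the diagonal blocks stay separated, $4p-5$ steps suffice to square the off-diagonal norm, and for $p\ge3$ no smaller number does. With the modification of Section 5, the same number suffices asymptotically for every symmetric matrix.

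The matrices of Theorem 5 are specially constructed, and we have not shown that linear convergence occurs with positive probability for a random projector. Other open points are the smallest $p$ for which it occurs, and whether one matrix with simple eigenvalues can require $4p-5$ steps for every successive squaring.
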